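# Continuity without locking: exact ring attractors in finite on-centre off-surround networks with flat excitation

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network with finitely many units usually locks a stored item to the lattice. In threshold-linear rings this locking can be removed, but only at isolated values of the excitation. We show that such tuning is not necessary in general. We study rings in which each unit excites a window of $2r+1\ge3$ units equally, at least two units lie outside each window, uniform inhibition is stronger than excitation, and the input is tonic. For shunting units, and for additive units with output $x/(1+x)$ while all are active, the energy has a hidden continuous symmetry: the flow of the Bogoyavlensky lattice. We use it to determine every stable state. Each is either uniform or an explicit theta-function bump centred at an arbitrary real position. Above a closed-form gain, almost every trajectory of the shunting network converges to such a bump. The same holds for the additive network over an explicit interval of inputs, which is nonempty when the leak is small. Five units suffice, and a multiplicative velocity input is integrated exactly at every speed. At high gain, a shunting bump puts almost all its activity on two units and remains exactly continuous.

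## 1 Introduction

To remember an orientation or a heading, a circuit needs a stable state for every value of an angle. Bump-attractor models provide these states through translation symmetry (Amari, 1977; Zhang, 1996). A ring of $N$ units has only $N$ translations, however, and an item stored between two preferred positions generally slides to one of them.

Prasannah and Sengupta (2026) studied this effect in a family that runs from on-centre off-surround (OCOS) networks to bump attractors as excitation widens. They solved the narrow limit exactly and simulated the rest. Wide items used many units and yet mostly stayed locked to the lattice. They concluded that excitation width sets a price for continuity, and they attributed locking to the firing threshold. Whether an energy barrier lies along the path between two positions was left open.

The closest result on removing locking is that of Noorman et al. (2024). With threshold-linear units and cosine connectivity, as few as four units support an exact ring of equilibria, provided excitation takes one of finitely many values. Other routes to exact continua use a designed symmetry (Machens and Brody, 2008) or gates that freeze units (Can and Krishnamurthy, 2021). A polynomial output with a cosine kernel also gives one, because the lattice sums then equal integrals.

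We ask whether a finite OCOS network with local excitation can be exactly continuous over a whole range of leak, excitation, inhibition and input. We make three contributions, all for a flat excitatory window.

1. **A hidden symmetry** (Theorem 1). The energy is invariant under a nonlinear flow that takes the place of the missing translations.
2. **A complete solution at every width** that leaves two units outside the window (Theorems 2 and 3). We give the bumps in closed form, prove that they are nondegenerate, and prove that no other nonuniform state with all units active can be stable.
3. **Ring attractors on open sets of parameters** (Theorem 4), with convergence from almost every initial state and exact updating (Corollary 2).

We draw on known facts about integrable lattices. The flow in Theorem 1 and its conserved quantities are classical (Bogoyavlensky, 1988; see Göktaş and Hereman, 1998). Our equilibrium equation is an integrated travelling-wave reduction of Hirota's lattice KdV equation. Hone and Kouloukas (2020) give its tau-function form and relate its monodromy matrix to the dressing chain of Veselov and Shabat (1993). Elliptic solutions of such equations are standard, and special lattices without pinning are known in soliton theory (Speight and Ward, 1994). To our knowledge, the link to recurrent networks, the nondegeneracy theorem and the classification of stable states are new.

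## 2 Model

### 2.1 Connectivity

There are $N$ units on a ring, with circular distance $d_{ij}$. Let $K_{ij}=1$ if $d_{ij}\le r$ and $K_{ij}=0$ otherwise, and put $m=2r+1$. Throughout,

$$W=wK-\beta\mathbf 1\mathbf 1^{\top},\qquad \beta>w>0,\qquad r\ge1,\qquad N\ge 2r+3. \tag{1}$$

### 2.2 The additive and shunting networks

The additive network has the dynamics used by Prasannah and Sengupta (2026), with leak $\lambda>0$ and uniform input $I$:

$$\dot x_i=-\lambda x_i+\sum_jW_{ij}F(x_j)+I,\qquad F(x)=\begin{cases}x/(1+x),&x>0,\\0,&x\le0.\end{cases} \tag{2}$$

A unit is *active* if $x_i>0$. The shunting network (Grossberg, 1973), with a linear signal function, tonic input $\lambda>0$ and net gain $\gamma$, is

$$\dot v_i=\lambda+v_i\big(\gamma+(Wv)_i\big),\qquad v_i>0. \tag{3}$$

The two networks share an energy of Cohen–Grossberg type (Cohen and Grossberg, 1983),

$$\mathcal E(v)=-\lambda\sum_i\ln v_i-\gamma\sum_iv_i-\tfrac12v^{\top}Wv. \tag{4}$$

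Equation (3) is $\dot v_i=-v_i\,\partial_i\mathcal E$. When all units of (2) are active, the substitution

$$v_i=1-F(x_i),\qquad \gamma=\beta N-wm-\lambda-I \tag{5}$$

turns (2) into $\dot v_i=-v_i^2\,\partial_i\mathcal E$. A narrow peak of $v$ thus corresponds to a broad bump of $F(x)$ on the opposite side of the ring.

### 2.3 Equilibria and stability

Write $v=\sqrt{\lambda/w}\,u$. The equilibria are the positive solutions of

$$\frac1{u_n}+\sum_{j=-r}^{r}u_{n+j}=C\qquad(n\in\mathbb Z/N\mathbb Z) \tag{6}$$

for which $(\beta/w)\sum_nu_n-C=\gamma/\sqrt{\lambda w}$. The Hessian of $\mathcal E$ is

$$wL+\beta\mathbf 1\mathbf 1^{\top},\qquad L=\operatorname{diag}(u_n^{-2})-K. \tag{7}$$

The Jacobian is the negative of the Hessian multiplied by a positive diagonal matrix. Its eigenvalues are therefore real, with signs opposite to those of the Hessian.

We call an equilibrium *weakly stable* if its Jacobian has no positive eigenvalue. This includes every Lyapunov-stable equilibrium. By (7), it forces $L$ to have at most one negative eigenvalue. A *ring attractor* is an embedded circle of equilibria along which the Jacobian has one zero eigenvalue and $N-1$ negative ones.

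## 3 Theory of the flat window

Proofs are in Appendix A.

### 3.1 The energy has a continuous symmetry

Let $(\Omega v)_n=\sum_{j=1}^r(v_{n+j}-v_{n-j})$.

**Theorem 1 (Hidden symmetry).** *The flow $dv_n/dt=v_n(\Omega v)_n$ preserves $\sum\ln v_n$, $\sum v_n$ and $v^{\top}Kv$. Hence it preserves $\mathcal E$ for all $\lambda,\gamma,w,\beta$.*

Each term of the energy is preserved separately. This is why no balance between the parameters is needed.

### 3.2 Bumps at every position

For $0<q<1$, let $\theta_j(z)=\vartheta_j(\pi z/N,q)$ be the Jacobi theta functions with nome $q$. Put $b=r+\frac12$ and

$$\varphi_q(z)=\kappa\,\frac{\theta_4(z-b)\,\theta_4(z+b)}{\theta_4(z-\frac12)\,\theta_4(z+\frac12)},\qquad \kappa=\sqrt{\frac{\theta_1(1)}{\theta_1(m)}}. \tag{8}$$

With $S=\theta_1'/\theta_1$ and $M=S(r)-S(r+1)$, define

$$\nu=\frac{\theta_1(r)\,\theta_1(r+1)}{\theta_1'(0)\sqrt{\theta_1(1)\theta_1(m)}},\qquad C(q)=2\nu\big(S(r)+rM\big),\qquad Y(q)=N\nu M .$$

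A *bump* is a vector $u_n=\varphi_q(n-s)$ with $s$ real.

**Theorem 2 (Existence and nondegeneracy).**

*(a) The function $\varphi_q$ is positive, even, $N$-periodic and strictly decreasing on $[0,N/2]$. Every bump solves (6) with $C=C(q)$ and has sum $Y(q)$. For fixed $q$ the bumps form an embedded circle, which is an orbit of the flow in Theorem 1.*

*(b) At every bump, the kernel of $L$ is spanned by $\partial_su$.*

*(c) We have $C'(q)>0$. As $q\to1$, $C(q)\to\infty$, and the fraction of $\sum u_n$ carried by the two units nearest $s$ tends to one, uniformly in $s$.*

For example, take $N=5$, $r=1$ and $q=0.3$. To three decimals, the bumps centred on a unit and between two units are

$$(0.227,\ 0.975,\ 3.600,\ 0.975,\ 0.227),\qquad(0.367,\ 2.533,\ 2.533,\ 0.367,\ 0.205).$$

Both have $C=5.828$ and sum $6.005$.

### 3.3 There are no other stable patterns

Equation (6) is a recurrence of order $2r$, whereas the bumps have only two parameters. Stability nevertheless selects them.

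**Theorem 3 (Classification).** *Let $u$ be a nonuniform positive solution of (6). Then $L$ has at most one negative eigenvalue if and only if $u$ is a bump. In that case it has exactly one.*

For $r\ge2$ the condition $N\ge2r+3$ cannot be dropped. If $N=2r+2$, every positive vector with $u_nu_{n+r+1}=1$ solves (6) and has $L+\mathbf 1\mathbf 1^{\top}\succeq0$. These vectors form a family of dimension $r+1$.

## 4 Results: storage and updating without locking

### 4.1 Ring attractors over a range of parameters

Define

$$\Gamma(q)=\frac\beta wY(q)-C(q),\qquad \mu=\frac{\sin(\pi m/N)}{\sin(\pi/N)},\qquad \gamma_c=\sqrt{\frac{\lambda}{w\mu}}\,(\beta N-wm-w\mu).$$

Let $\mathcal R_q$ be the circle of states $v_n=\sqrt{\lambda/w}\,\varphi_q(n-s)$.

**Theorem 4 (Exact continuity).** *Assume (1).*

*(a) The nonuniform weakly stable equilibria of the shunting network are exactly the points of the circles $\mathcal R_q$ with*
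$$\Gamma(q)=\gamma/\sqrt{\lambda w},\qquad \Gamma'(q)\ge0.$$
*There are finitely many such circles. Each is a ring attractor if and only if $\Gamma'(q)>0$. For fixed $\lambda,w,\beta$ and for $\gamma$ outside a discrete set, all of them are ring attractors.*

*(b) If $\gamma>\gamma_c$, at least one such circle exists, and almost every trajectory converges to a point on one of them. As $\gamma\to\infty$, their nomes tend to one.*

*(c) Suppose that*
$$\beta(N-1)-w(m-1)\ \le\ I\ <\ \beta N-wm-\lambda-\gamma_c. \tag{9}$$
*Then every unit of the additive network becomes active in finite time and stays active. Under (5), part (a) and the existence and convergence statements of (b) hold for that network. The interval (9) is nonempty for all sufficiently small $\lambda$.*

For instance, with $N=5$, $r=1$, $w=1$, $\beta=2$ and $\lambda=0.01$, part (c) applies to every input from $6$ to $6.56$.

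### 4.2 Locking requires the threshold

**Corollary 1.** *Assume (1) and let $I$ be arbitrary. Every nonuniform weakly stable equilibrium of the additive network with all units active lies in the interior of an arc of equilibria of equal energy. An isolated, stable, nonuniform equilibrium must therefore have a unit at or below threshold.*

For the connectivity (1), this proves the attribution of locking to the threshold that Prasannah and Sengupta (2026) drew from simulation.

### 4.3 Updating is exact

Zhang (1996) showed that antisymmetric weights move a bump rigidly in a continuum of units. The same idea is exact in these finite networks. Let $\omega(t)$ be any continuous velocity signal. In (3), replace $W$ by $W-\omega(t)\Omega$. In (2), add the shunting input $-\omega(t)(1+x_i)(\Omega F(x))_i$.

**Corollary 2 (Exact integration).** *Let $\mathcal R_q$ be a ring attractor from Theorem 4, with (9) assumed in the additive case. The driven network has the solutions*
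$$v_n(t)=\sqrt{\lambda/w}\,\varphi_q\big(n-s(t)\big),\qquad s(t)=s(0)+\nu\sqrt{\lambda/w}\int_0^t\omega(t')\,dt' .$$
*Nearby trajectories approach $\mathcal R_q$ exponentially, with a bound independent of $\omega$.*

In particular, no minimum input is needed to move the item, and its profile does not distort at high speed.

## 5 Discussion

### 5.1 The price of continuity

Continuity does not in itself require many units per item. By Theorems 2(c) and 4(b), an item can concentrate on at most two units and still rest at any real position. Nor does continuity require a particular strength of excitation, as it does in the construction of Noorman et al. (2024). Within the ranges of Theorem 4, a change of gain or input reshapes the bump and leaves all positions equivalent. What the circuit must get right is the shape of its connectivity and the form of its nonlinearity.

### 5.2 Limitations

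Equal weights within the window are a real constraint. A general perturbation of individual weights replaces a ring attractor by an invariant circle with slow drift (Ságodi et al., 2024), and our networks are no exception. We do not treat the Gaussian kernels of Prasannah and Sengupta (2026), stable states with inactive units, or noise. Under (1), inhibition dominates and the network holds a single item with the help of tonic input. The theory therefore says nothing about the capacity of one ring for several items.

### 5.3 Conclusion

With a flat window, dominant uniform inhibition and all units active, OCOS networks remain exactly solvable beyond the narrow limit. Their stable patterns are theta-function bumps, and the energy is constant along the whole circle of their positions.

## Appendix A. Proofs

Two sites are *near* if their distance is at most $r$, and *far* otherwise. The *index* of $L$ is its number of negative eigenvalues. Standard facts on elliptic functions are in Whittaker and Watson (1927, Chapters 20–21).

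### Theorem 1

The first two quantities are conserved because $\mathbf 1^{\top}\Omega=0$ and $\Omega$ is antisymmetric. Put $a_n^\pm=\sum_{j=1}^rv_{n\pm j}$. Then

$$\frac{d}{dt}\,\tfrac12v^{\top}Kv=\sum_nv_na_n^+(v_n+a_n^+)-\sum_nv_na_n^-(v_n+a_n^-).$$

Use $3va(v+a)=(v+a)^3-a^3-v^3$. For either sign, $a_n^\pm$ runs through all sums of $r$ consecutive entries, and $v_n+a_n^\pm$ through all sums of $r+1$. The two terms therefore cancel. ∎

### Theorem 2

**(a)** Write $q=e^{-\pi T/N}$ and

$$\chi(z)=\kappa\,\frac{\theta_1(z-b)\theta_1(z+b)}{\theta_1(z-\frac12)\theta_1(z+\frac12)}.$$

This is an even elliptic function of order two with periods $N$ and $iT$, and $\varphi_q(z)=\chi(z+iT/2)$. The residue of $\chi$ at $\frac12$ is $-\nu$, and that of $1/\chi$ at $b$ is $\nu$. Matching poles and one zero gives

$$\begin{aligned}\chi(z)&=\nu\big[M+S(z+\tfrac12)-S(z-\tfrac12)\big],\\ 1/\chi(z)&=\nu\big[S(r)+S(r+1)+S(z-b)-S(z+b)\big].\end{aligned} \tag{10}$$

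Sums of the first line telescope. Hence $\sum_n\chi(n-s)=Y(q)$, and

$$\frac1{\chi(z)}+\sum_{j=-r}^r\chi(z+j)=C(q),\qquad \sum_{j=1}^r\big[\chi(z+j)-\chi(z-j)\big]=\nu\,\frac{\chi'(z)}{\chi(z)}. \tag{11}$$

These identities give (6) and the statement about the flow.

The derivative $\chi'$ vanishes only at half-periods, so $\varphi_q$ is strictly monotone on $[0,N/2]$. From (8), $\prod_nu_n=\kappa^N$. Since $\theta_4$ is positive and increases on $[0,N/2]$, we have $\varphi_q>0$ and $\varphi_q(0)>\kappa$. Thus $\varphi_q$ decreases there. A bump therefore determines the distance from $s$ to every site, and $\partial_su\ne0$, so the circle is embedded.

**(b)** The idea is to continue $s$ to a complex value at which a maximum principle applies. We first need an inequality. Put $P=-S'$ and $c=\pi/T$. Then

$$P(z)=\frac{2c}N+\sum_{j\in\mathbb Z}\frac{c^2}{\sinh^2c(z+jN)}, \tag{12}$$

because both sides are elliptic, with the same principal parts and the same integral over the period $iT$. So $P\ge P_0:=P(N/2)$ on the real line.

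The function $\tilde P=P-c^2/\sinh^2cz$ is even and convex on $(-N,N)$, hence less than $P_0$ on $[0,N/2]$. Also $S(z)=c\coth cz-\int_0^z\tilde P$ and $cz/\sinh^2cz<\coth cz$. Thus $zP-S<2zP_0$ on $(0,N/2]$. Integrating from $r$ to $r+1$ gives

$$rS(r)-(r+1)S(r+1)<mP_0. \tag{13}$$

The matrix $L$ is the Hessian of $-\sum\ln u_n+C\sum u_n-\frac12u^{\top}Ku$, whose critical points are the solutions of (6). By Theorem 1, its nullity is constant along a circle of bumps.

Suppose this nullity is at least two. All minors of order $N-1$ of $\operatorname{diag}(\chi(n-s)^{-2})-K$ then vanish on a line in the complex $s$-plane, and hence identically. Let $s\to\frac12$, label the sites by the half-integers $z=n-\frac12$, and take a limit of orthonormal pairs of kernel vectors. The diagonal entries at $\pm b$ diverge, and $\chi^{-2}$ vanishes at $\pm\frac12$. We obtain a two-dimensional space of vectors satisfying

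$$\xi_{\pm b}=0,\qquad \chi(z)^{-2}\xi_z=\sum_{j\text{ near }z}\xi_j\quad(z\ne\pm b). \tag{14}$$

At $z=\frac12$, this says $\sum_{|j|<b}\xi_j=0$.

Call $z$ *inner* if $\frac12<|z|<b$, and *outer* if $b<z<N-b$. Outer sites exist because $N\ge2r+3$. The function $\chi$ is negative at inner sites and positive at outer ones. Inner sites are near both of $\pm\frac12$, and outer sites are near neither. Define $\mathcal N(z)$ as follows.

- For inner $z$, it consists of the outer sites near $z$ and the inner sites far from $z$.
- For outer $z$, it consists of the inner and outer sites near $z$.

Subtract the equation at $\frac12$ from each inner equation in (14). At all inner and outer sites we then have

$$\chi(z)^{-2}|\xi_z|\le\sum_{j\in\mathcal N(z)}|\xi_j|. \tag{15}$$

The same subtraction in the first identity of (11), made before taking the limit, cancels the poles. It gives

$$\frac1{|\chi(z)|}=\sum_{j\in\mathcal N(z)}|\chi(j)|\qquad(z\text{ inner}). \tag{16}$$

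At outer sites, (10) gives $0<\chi\le\nu(M-P_0)$. So for outer $z$, by (11) and (13),

$$\begin{aligned}\frac1{\chi(z)}-\sum_{j\in\mathcal N(z)}|\chi(j)|&=C-2\sum_{\text{outer }j\text{ near }z}\chi(j)\\&\ge2\nu\big[mP_0-rS(r)+(r+1)S(r+1)\big]>0.\end{aligned} \tag{17}$$

Suppose the maximum of $|\xi_z/\chi(z)|$ over inner and outer sites is positive. By (15) and (17), it is not attained at an outer site. If it is attained at an inner site $z$, then (15) and (16) show that it is attained throughout $\mathcal N(z)$. That set contains one of the outer sites $\pm(b+1)$, a contradiction.

Hence $\xi$ is supported on $\pm\frac12$ and has sum zero. Such vectors form a line, contradicting dimension two. So the kernel is one-dimensional, and it contains $\partial_su$.

**(c)** With $\tau_j=(q^{2j}+q^{-2j})/2$, the product formula for $\theta_1$ gives

$$\kappa^2=\frac{\sin(\pi/N)}{\sin(\pi m/N)}\prod_{j\ge1}\frac{\tau_j-\cos(2\pi/N)}{\tau_j-\cos(2\pi m/N)}.$$

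Since $1<m<N-1$, each factor is less than one and has negative derivative in $q$. As $q\to1$, all factors tend to the same limit below one. Thus $\kappa'<0$ and $\kappa\to0$, and so $C>1/\min_nu_n\ge1/\kappa\to\infty$.

Differentiating (6) gives

$$L\,\partial_qu=-C'(q)\mathbf 1. \tag{18}$$

If $C'(q)=0$, then $\partial_qu$ is a multiple of $\partial_su$ by (b). This is impossible, because $\prod u_n=\kappa^N$ has nonzero derivative in $q$ and does not depend on $s$. So $C'$ never vanishes, and it is positive because $C\to\infty$.

Finally, $c\to\infty$ as $q\to1$. By (10) and (12), uniformly in real $z$,

$$\varphi_q(z)/\nu=o(1)+\int_{z-1/2}^{z+1/2}\sum_jc^2\operatorname{sech}^2c(t+jN)\,dt.$$

The sum over all sites is $2c+o(1)$. The two sites nearest $s$ contribute at least $2c\tanh(c/2)+o(1)$. ∎

### Theorem 3

Let $u$ be a positive solution of (6) with index at most one, viewed as a periodic sequence. We deform it to a mirror-symmetric solution of index at most one, and then show that this solution is uniform or a bump.

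**Step 1: $\sigma_n:=u_nu_{n+r+1}-1$ is negative for every $n$.**

Subtracting consecutive equations of (6) gives

$$\sigma_n/u_n=\sigma_{n-r}/u_{n+1}. \tag{19}$$

So the sign of $\sigma_n$ has period $r$. Since the index is at most one, any plane on which $\xi^{\top}L\xi\le0$ contains a nonzero kernel vector: take one orthogonal to a lowest eigenvector.

*Case $N\ge3r+2$.* Suppose $u_i,u_j\ge1$ at two far sites. Choose a neighbour $j'$ of $j$ that is also far from $i$. For small $\varepsilon>0$, the coordinate vector $\mathbf e_i$ and the vector $\mathbf e_j+\varepsilon\mathbf e_{j'}$ are $L$-orthogonal. The form is nonpositive on the first and negative on the second. This forces $L\mathbf e_i=0$, which is false.

The sites with $u_n\ge1$ are therefore pairwise near. As $N>3r$, they lie in an arc of $r+1$ sites, say $[0,r]$. Then $\sigma_n<0$ for $r<n<N-r-1$. These are at least $r$ consecutive values, which suffices.

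*Case $N\le3r+1$.* Here $r\ge2$. Suppose $\sigma_0\ge0$, so that $\sigma_r\ge0$. Among the sites $0,r,r+1,m$, the only far pairs are $\{0,r+1\}$ and $\{r,m\}$. For

$$\xi=a(u_0\mathbf e_0-u_{r+1}\mathbf e_{r+1})+a'(u_r\mathbf e_r-u_m\mathbf e_m)$$

we obtain

$$\xi^{\top}L\xi=-2a^2\sigma_0-2a'^2\sigma_r-(\mathbf 1^{\top}\xi)^2\le0.$$

Some nonzero $\xi$ of this form lies in the kernel, and so has $\mathbf 1^{\top}\xi=0$. Rows $r+2$ and $r-1$ of $L\xi=0$ now give $\xi_0=0$ and $\xi_m=0$. Thus $\xi=0$, a contradiction.

**Step 2: a polynomial family of kernel vectors.**

The identities in this step are local, and hold for any stretch of a solution of the recurrence (6). Put

$$p_n=u_{n+1}+\dots+u_{n+r}-\tfrac C2,\qquad \tilde p_n=p_n+u_{n+r+1},\qquad D(p,z)=\begin{pmatrix}-p&1\\p^2+z&-p\end{pmatrix}.$$

Assign $D(p_n,z)$ to the step $n\to n+r$, and $D(\tilde p_n,z+1)$ to the step $n\to n+r+1$. With $a=u_{n+r+1}$, equation (6) says $p_n+\tilde p_{n+r}=\tilde p_n+p_{n+r+1}=-1/a$. Multiplying out gives

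$$D(\tilde p_{n+r},z+1)\,D(p_n,z)=D(p_{n+r+1},z)\,D(\tilde p_n,z+1). \tag{20}$$

This product has first row $a^{-1}(za-p_n,\ 1)$ and determinant $z(z+1)$.

To the reverse step $n+r+1\to n$ assign $D(-\tilde p_n,z+1)=(z+1)D(\tilde p_n,z+1)^{-1}$. Let $\mathcal M_n$ be the product along the closed path of $2r+1$ steps

$$n\to n+r\to n-1\to n+r-1\to\dots\to n-r\to n. \tag{21}$$

By (20), the order of the two kinds of step is immaterial. Hence $\mathcal M_{n+r}D(p_n,z)=D(p_n,z)\mathcal M_n$, and similarly for steps of length $r+1$.

Write the traceless part of $\mathcal M_n$ as $\begin{pmatrix}A_n&G_n\\B_n&-A_n\end{pmatrix}$. Then $R=A_n^2+B_nG_n$ does not depend on $n$.

Let $f(p)=B_n-2A_np-G_np^2$. Conjugating $\mathcal M_n$ by a matrix $U$ with first row $t(-p,1)$ gives the upper right entry $-t^2f(p)/\det U$. Therefore

$$G_{n+r}=\frac{f(p_n)}z,\qquad G_{n+r+1}=\frac{f(p_n+a)}{z+1},\qquad G_{n+m}=-\frac{f(p_n-za)}{a^2z(z+1)}. \tag{22}$$

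The second divided difference of $f$ at these three points is $-G_n$. This reads $(G_{n+r+1}-G_{n+r})/a^2=G_{n+m}-G_n$. In other words, for every $z$,

$$\xi_n(z)=G_n(z)-G_{n-1}(z)\quad\text{solves}\quad L\xi=0. \tag{23}$$

The upper right entry of the intertwining relation and the first formula of (22) also give

$$A_n+A_{n+r}=p_n(G_{n+r}-G_n),\qquad R=(A_n+p_nG_n)^2+zG_nG_{n+r}. \tag{24}$$

The same identities hold with $(r,p_n,z)$ replaced by $(r+1,\tilde p_n,z+1)$.

To compute $G_n$, use the factorisation

$$D(p,z)=\begin{pmatrix}1&0\\-p&1\end{pmatrix}\begin{pmatrix}0&1\\z&0\end{pmatrix}\begin{pmatrix}1&0\\-p&1\end{pmatrix}.$$

Merging adjacent triangular factors along (21) shows that $G_n$ is the continuant

$$G_n=[u_n,\,u_{n+r},\,u_{n-1},\,u_{n+r-1},\,\dots,\,u_{n-r+1},\,u_{n+1}]. \tag{25}$$

Here the links between the $2r$ entries carry the weights $z+1,z,z+1,\dots,z+1$. The bracket is a sum over all sets of disjoint links. Each term is the product of the chosen link weights and the uncovered entries.

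In particular, $G_n$ is monic of degree $r$, and

$$G_n(0)=\prod_{i=0}^{r-1}(1+u_{n-i}u_{n-i+r}),\qquad G_n(-1)=u_nu_{n+1}\prod_{i=1}^{r-1}\sigma_{n-i}. \tag{26}$$

For solutions covered by Step 1, each of these is nonzero with a sign independent of $n$.

**Step 3: deformation to a symmetric solution.**

Consider the positive $N$-periodic solutions with the same $C$ and the same sum as $u$, and with index at most one. They form a compact set, since $1/C<u_n<C$ and the index condition is closed. Let $\mathcal K$ be the connected component containing $u$.

Near any such solution, (6) defines a smooth shift map $\mathcal T$ on the space of $2r$ consecutive values. For real $z$, the sequence (23) solves the linearised recurrence. It therefore defines a vector field on this space that is invariant under $\mathcal T$.

The local flow of this field carries fixed points of $\mathcal T^N$ to fixed points, and conjugates the derivatives of $\mathcal T^N$ at them. Since $\ker L\cong\ker(d\mathcal T^N-\mathrm{Id})$, the flow preserves the nullity of $L$, and hence its index. It also preserves the sum, because (23) telescopes. So it stays in $\mathcal K$.

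Choose a solution in $\mathcal K$ whose largest entry is maximal, and call the site of that entry $0$. Until the end of Step 6, $u$ denotes this solution. Maximality gives $G_0\equiv G_{-1}$.

Let $\mathbf a=(u_{-1},u_{r-1},\dots,u_{1-r},u_1)$, so that $G_0=[u_0,u_r,\mathbf a]$ and $G_{-1}=[\mathbf a,u_{-r},u_0]$. Setting $z=0$ gives $u_r=u_{-r}$. If $r>1$, expanding both brackets then gives

$$[\mathbf a\text{ without its first entry}]\equiv[\mathbf a\text{ without its last entry}]. \tag{27}$$

This makes $\mathbf a$ a palindrome. For length two that is immediate. Otherwise, choose $z$ so that the common weight of the two end links vanishes. By Step 1, the bracket of the interior of $\mathbf a$ is then a nonzero product as in (26). So the two end entries are equal. Expanding (27) at the ends and cancelling leaves the same identity for the interior, and we continue by induction.

Thus $u_j=u_{-j}$ for $|j|\le r$, and by the recurrence for all $j$.

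**Step 4: the odd kernel.**

The matrix $L$ is irreducible with nonpositive off-diagonal entries. By the Perron–Frobenius theorem, its lowest eigenvalue is simple and has a positive, hence even, eigenvector. So $L\succeq0$ on odd vectors.

In the coordinates $0<i<N/2$, the odd part of $L$ has off-diagonal entries $K_{i,-j}-K_{ij}\le0$. It is also irreducible. The pairs with $i+j\in\{r+1,r+2\}$ connect the sites $1,\dots,r+1$, and each larger $i$ is joined to $i-r$. Hence the odd kernel is either zero or spanned by a vector that is strictly positive on $0<i<N/2$.

By (25), $G_{-n-1}=G_n$, so every $\xi(z)$ is odd.

Suppose all $\xi(z)$ vanish. The argument of Step 3 then makes $u$ symmetric about every site, so it has period two. Equation (19) gives $u_0=u_1$, directly if $r$ is odd and by $\sigma_n\neq0$ if $r$ is even. So $u$ is uniform. It maximises the largest entry at fixed sum, so the original solution is uniform too.

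Otherwise we can write

$$G_n(z)=h(z)\big(\psi(z)-y_n\big).$$

Here $h\not\equiv0$ is a real polynomial of degree less than $r$, and $\psi$ is rational with a pole at infinity. The real sequence $y_n-y_{n-1}$ changes sign exactly twice per period.

**Step 5: a cubic curve.**

The path (21) has odd length. An alternating sum of the first identity in (24) along it gives $A_n=h\,e_n$ with real constants $e_n$. Thus

$$R/h^2=\big(e_n+p_n(\psi-y_n)\big)^2+z(\psi-y_n)(\psi-y_{n+r}). \tag{28}$$

Subtracting the versions of (28) at two sites $n$ and $n'$ gives an equation

$$(p_n^2-p_{n'}^2)\psi^2+\big(c_1-z(y_n+y_{n+r}-y_{n'}-y_{n'+r})\big)\psi+c_2z+c_3=0.$$

If $p_n^2\ne p_{n'}^2$ for some pair, then $\psi$ has no finite pole and grows at most linearly, so it is affine. If $p_n^2$ is constant, division by $z\psi$ and the limit $z\to\infty$ show that $y_n+y_{n+r}$ is constant. The same alternative holds for $\tilde p_n$ and $y_n+y_{n+r+1}$. The two sums cannot both be constant, since $y$ is periodic and nonconstant.

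So $\psi$ is affine. After rescaling $h$ and making an affine change of $y$, we may take $\psi=z$. Then $R/h^2$ is a monic real cubic, and the points $Z_n=(y_n,e_n)$ lie on the curve $\eta^2=R/h^2$.

By (24) and (28), the line $\eta=\ell_n(z):=e_n+p_n(z-y_n)$ meets this curve at

$$Z_n,\qquad(y_{n+r},-e_{n+r}),\qquad(0,\ell_n(0)).$$

Moreover, $\ell_n(0)+\ell_{n-r}(0)=-y_n(p_n+p_{n-r})$. By (26), $y_n$ is nonzero with constant sign, and by (6), $p_n+p_{n-r}<0$. Since $\ell_n(0)^2$ is independent of $n$, it follows that $\ell_n(0)$ is a nonzero constant. The third intersection is therefore a fixed smooth point $Q$, not of order two.

The steps of length $r+1$ give in the same way a point $\tilde Q$ with $z=-1$. Here we use that $1+y_n$ has constant sign by (26), and that $\tilde p_n+\tilde p_{n-r-1}=\sigma_n/u_n<0$.

No $Z_n$ is singular. Otherwise $y_n$ would be a double root of both $R/h^2$ and $\ell_n^2$, so (28) would give $Z_{n+r}=Z_n$. Likewise $Z_{n+r+1}=Z_n$, and $y$ would be constant.

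In the group of smooth real points we now have $Z_{n+r}=Z_n+Q$ and $Z_{n+r+1}=Z_n+\tilde Q$. With $\delta=\tilde Q-Q$,

$$Z_n=Z_0+n\delta,\qquad Q=r\delta,\qquad\tilde Q=(r+1)\delta.$$

The point $\delta$ has order $N$, because $y$ has least period $N$.

**Step 6: identification with a bump.**

The group has an element of order $N>2$, so its identity component is a circle. There is at most one other component. It exists only when the cubic has three distinct real roots, and it is then the bounded oval.

One of $Q,\tilde Q$ is an even multiple of $\delta$ and so lies on the identity component. Call it $Q_*$. The points $\pm Q_*$ cut that circle into two arcs, on which $z-z(Q_*)$ has opposite signs.

If some $Z_n$ lay on this circle, its coset $Z_n+\mathbb ZQ_*$ would avoid the identity and would therefore meet both arcs. This contradicts the constant signs of $y_n$ and $1+y_n$. So every $Z_n$ lies on the bounded oval, and $\delta$ lies on the identity component.

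Parametrise the curve by $z=\wp(t)+\text{const}$ and $\eta=\wp'(t)/2$, with a rectangular period lattice. Then $Z_n$ has parameter $t_n=t_0+nd$, where $t_0$ is a real number plus half the imaginary period. The number $d$ is $j/N$ times the real period, for an integer $j$ with $0<|j|<N/2$. The sequence $y_n-y_{n-1}$ changes sign $2|j|$ times per period, so $|j|=1$.

The numbers $p_n$ and $\tilde p_n$ are slopes of chords. The addition formula for the Weierstrass function $\zeta$ gives $p_n=\zeta(t_{n+r})-\zeta(t_n)-\zeta(rd)$, and similarly for $\tilde p_n$. Hence

$$u_{n+r+1}=\zeta(t_{n+r+1})-\zeta(t_{n+r})+\zeta(rd)-\zeta((r+1)d).$$

Rescale the lattice by $1/d$, so that its real period is $N$. On that lattice $\zeta-S$ is linear. Comparison with (10) gives $u_n=k\,\varphi_q(n-s)$ for some $q$, real $s$ and $k>0$. By (6) and (11), $(k^{-1}-k)/\varphi_q(n-s)$ is independent of $n$. So $k=1$.

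**Step 7: conclusion.**

By Theorem 2(b), the Jacobian $-L$ of (6) has rank $N-1$ at every bump. The implicit function theorem shows that the circle of bumps is open in the set of solutions with the given $C$. It is also closed. It meets $\mathcal K$, so it contains $\mathcal K$, and the original solution is a bump.

For the converse, the nullity is one at every bump, so the index is the same for all $(q,s)$. It is at least one by Perron–Frobenius, because the kernel vector changes sign. It remains to find one bump with index at most one.

The energy (4) has compact sublevel sets in the positive orthant, since $-W_{ij}\ge\beta-w>0$. Its unique uniform critical point $\bar v$ satisfies

$$(\beta N-wm)\bar v-\lambda/\bar v=\gamma.$$

There the first Fourier mode has Hessian eigenvalue $\lambda/\bar v^2-w\mu$, which is negative exactly when $\gamma>\gamma_c$. For such $\gamma$, a minimiser of $\mathcal E$ is nonuniform and has index at most one by (7). By what we have proved, it is a bump. ∎

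### Theorem 4

**(a)** By Theorem 3, a nonuniform weakly stable equilibrium lies on some $\mathcal R_q$. That circle consists of equilibria exactly when $\Gamma(q)=\gamma/\sqrt{\lambda w}$.

The orthogonal complement of $\partial_su$ contains $\mathbf 1$. On it, $L$ is invertible with one negative eigenvalue, and (18) gives $\mathbf 1^{\top}L^{-1}\mathbf 1=-Y'/C'$. On this complement, therefore,

$$\det\Big(L+\frac\beta w\mathbf 1\mathbf 1^{\top}\Big)=-\frac{\Gamma'(q)}{C'(q)}\,\det L.$$

The matrix on the left has at least $N-2$ positive eigenvalues. Since $\det L<0$ and $C'>0$, its remaining eigenvalue has the sign of $\Gamma'(q)$. This proves the stability criteria.

Since $L$ is singular, some $u_n$ is at least $m^{-1/2}$. Then (6) gives $C\le\sqrt m+Y$. Because $\beta>w$ and $C\to\infty$, it follows that $\Gamma\to\infty$ as $q\to1$. Also, $\Gamma$ is analytic on $[0,1)$. Its level sets are therefore finite, and its critical values form a discrete set.

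**(b)** Step 7 shows that a weakly stable circle exists and that the uniform state is linearly unstable. We use two standard results.

- A trajectory of an analytic gradient system that stays in a compact set converges to an equilibrium (Łojasiewicz, 1984).
- An equilibrium of a smooth system with a positive Jacobian eigenvalue has a neighbourhood in which the points that never leave lie on a $C^1$ submanifold of positive codimension (Shub, 1987, Theorem III.7).

Both $\dot v_i=-v_i\partial_i\mathcal E$ and $\dot v_i=-v_i^2\partial_i\mathcal E$ are Euclidean gradient systems, in the coordinates $2\sqrt{v_i}$ and $\ln v_i$ respectively. The sublevel sets of $\mathcal E$ are compact, so every trajectory converges.

Countably many of the above neighbourhoods cover the linearly unstable equilibria, and the flow preserves null sets. Almost every trajectory therefore converges to a weakly stable equilibrium. The claim about the nomes holds because $\Gamma$ is bounded on each $[0,q_0]$ with $q_0<1$.

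**(c)** Condition (9) says that $\gamma>\gamma_c$ and $\lambda+\gamma\le\beta-w$. Trajectories of (2) are bounded, so along each one $v_j=1-F(x_j)\ge\varepsilon$ for some $\varepsilon>0$. Whenever $x_i\le0$ we have $v_i=1$, and

$$\dot x_i=-\lambda x_i-\lambda-\gamma-(Wv)_i\ge(\beta-w)(N-1)\varepsilon.$$

All units thus become and remain active.

Every critical point of $\mathcal E$ has all $v_i<1$, since $v_i\ge1$ would give $-(Wv)_i>\beta-w\ge\lambda/v_i+\gamma$. The circles in (a) therefore lie entirely in the active region. The proof of (b) now applies, because (2) is Lipschitz and its flow preserves null sets.

Finally, the interval (9) is nonempty when $\lambda+\gamma_c<\beta-w$, and $\gamma_c$ is proportional to $\sqrt\lambda$. ∎

### Corollaries 1 and 2

Corollary 1 follows from Theorems 1–3, because having all units active is an open condition.

For Corollary 2, the drive adds $-\omega\,v_n(\Omega v)_n$ to $\dot v_n$ in both networks. The second identity in (11) gives the stated solutions. By Theorem 1, the drive contributes nothing to $\dot{\mathcal E}$. Near a ring attractor, both $\mathcal E-\mathcal E|_{\mathcal R_q}$ and $|\nabla\mathcal E|^2$ are comparable to the squared distance from $\mathcal R_q$. Grönwall's inequality gives exponential decay with constants independent of $\omega$. ∎
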